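\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\Cof}{\mathsf{Cof}}
\DeclareMathOperator{\Fault}{Fault}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\con}{con}

\title{On Boosting Language Generators: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
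\maketitle

\begin{abstract}
Hanneke, Karbasi, Mehrotra, and Velegkas showed that two collections that are generatable in the limit can have a non-generatable union, so generators cannot always be combined. We determine when they can be. Suppose that the target language has $k$ disjoint parts, and that all but at most $f$ of them, where $1\le f<k$, belong to a generatable collection $\cL$. For every Borel $\cL$, and in particular for every countable one, exactly one of three things happens: generation is possible for all $k$ and $f$; it is possible precisely when $k>2f$; or it is possible for no $k$ and $f$. So if any supermajority of correct generators can be boosted to a single correct generator, a bare majority can be too. We characterize the three cases and extend the classification to different collections in different parts and to arbitrary patterns of faults. The first case is the largest notion of generation that is closed under finite unions and unaffected by unrelated data. Finally, when one generator is not enough, we determine exactly how many are needed once $k=f+1$ is large. Our lower bounds use Borel determinacy to obtain an adversary for each part, and then run these adversaries together under a priority rule.
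\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to build a strong learner is to train several weaker ones and combine them. For classifiers one can take a vote, or test each learner on held-out data. Neither method applies to generators. Two correct generators need never produce the same string, and positive examples never show that a string is invalid. This paper studies what can be done instead.

\paragraph{Language Generation in the Limit.}
In the model of Kleinberg and Mullainathan \cite{KM24}, an adversary lists the elements of an unknown language $K$ from a known collection $\cL$. From some round on, every output of the generator must be an element of $K$ that has not been listed. All countable collections are generatable in this sense \cite{KM24}. Li, Raman, and Tewari \cite{LRT25} began the study of uncountable collections and asked whether generatability is preserved by finite unions. Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} and Bai, Panigrahi, and Zhang \cite{BPZ25} showed that it is not. Both papers read this as an obstacle to boosting.

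\paragraph{Ensembles.}
The two main counterexamples of \cite{HKMV25} have the same shape. The domain has two halves, the negative and the positive integers, and each half has its own simple generator. On one half the target meets the assumption of that generator. On the other half it need not, and we are not told which half is which.

We study this situation in general. The domain has $k$ disjoint parts, which one may picture as code, mathematics, and so on. Part $i$ comes with a generatable collection $\cL_i$, and it is \emph{faulty} if the restriction of the target to it lies outside $\cL_i$. Given a promise about the set of faulty parts, we want a single generator for the whole target. The promise that some part is not faulty gives a union. Stronger promises give the usual setting of boosting, in which most members of the ensemble are right.

\paragraph{Our Main Questions.}
The counterexamples show that one correct generator out of two can be too few. They leave open which collections behave this way, and whether two out of three, or ninety-nine out of a hundred, would suffice.
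\begin{itemize}
\item[$\triangleright$] \textbf{Q1.} \emph{Which ensembles can be combined, and what fraction of their members must be correct?}
\end{itemize}
Since generatability is not closed under unions, one would also like to know how much of it can be kept.
\begin{itemize}
\item[$\triangleright$] \textbf{Q2.} \emph{Is there a largest notion of generation that is closed under finite unions?}
\item[$\triangleright$] \textbf{Q3.} \emph{If an ensemble cannot be replaced by one generator, how many does it need?}
\end{itemize}

\subsection{Our Contributions}

Our answers depend on how well a generator can monitor itself. Call a collection \emph{reliable} if it has a generator with a confidence counter that tends to infinity on every language of the collection, and that stays bounded whenever the generator fails, even on a target outside the collection. Call it \emph{semi-reliable} if the generator may also disown a run by retracting infinitely often. Definition~\ref{def:reliable} makes this precise.

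\begin{itemize}
\item[$\triangleright$] \textbf{A Boosting Trichotomy.} For a reliable collection, one correct member is always enough. For a semi-reliable collection that is not reliable, a strict majority is necessary and sufficient. For every other Borel collection, one faulty member defeats an ensemble of any size (Theorem~\ref{thm:tri}). All three cases occur among collections of regular languages. Theorem~\ref{thm:general} classifies all ensembles of generatable Borel collections under all monotone promises, which answers \textbf{Q1}.

\item[$\triangleright$] \textbf{The Largest Union-Closed Notion.} Reliable collections are closed under finite unions. They contain every union-closed class of generatable collections that tolerates unrelated data outside its domain (Corollary~\ref{cor:largest}). This answers \textbf{Q2}, with no Borel assumption. We also give structural characterizations of reliability and semi-reliability (Theorems~\ref{thm:rel} and~\ref{thm:semi}).

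\item[$\triangleright$] \textbf{The Number of Generators.} For all large $k$, the number of generators needed for a union of $k$ independent copies of a Borel collection equals the least depth of a self-monitoring cascade for one copy. If there is no such cascade, the number tends to infinity. Every depth occurs (Theorem~\ref{thm:depth}). This answers \textbf{Q3} for large unions.
\end{itemize}

\noindent\textbf{Technical Novelty.}
The diagonalization of \cite{HKMV25} is designed for explicit collections. Our lower bounds must handle a collection about which we know only that it has no self-monitoring generator.

\medskip\noindent\emph{Idea 1 (Adversaries from Determinacy).}
We express self-monitoring as an infinite game. If the generator cannot win, then the adversary has a winning strategy, which we can use as a subroutine. If we confirm infinitely often and retract finitely often, the strategy makes our outputs wrong. In every other play it is obliged to produce a language of the collection.

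\medskip\noindent\emph{Idea 2 (Repairing Parts).}
A generator can spread its outputs over all the parts, and attacking all of them would break the promise. So while we attack one part, we send retractions to the strategies of lower priority. This forces their parts back into the collection, however often they were attacked before.

\medskip\noindent\emph{Idea 3 (A Tree of Adversaries).}
To defeat $m$ generators at once, we run one adversary for each ordered subset of them. A round-robin schedule on the resulting tree makes every generator fail while keeping one part correct.

\subsection{Related Work}

\noindent\textbf{Unions in Language Generation.}
The closest works are the counterexamples of \cite{HKMV25,BPZ25}. On the positive side, \cite{LRT25} proved that finite unions of uniformly generatable collections are generatable, and extended this to collections with eventually unbounded closure (EUC). Their generator follows the candidate whose predictions have been confirmed furthest, and we use the same rule. Closure under countable unions is known in models that supply negative information, through a fixed order of presentation \cite{PWZ26} or through membership queries (see \cite{BPZ25} and the account in \cite{MPVZ26}). We keep the original model.

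\smallskip\noindent\textbf{Characterizations and Certificates.}
Li, Han, Jiang, and Gao \cite{LHJG26} characterized generatability by an assignment of finite witnesses. They point out that assignments for two collections need not remain valid for the union. We use their normal form, with a small extension to several generators. Mansouri, Pour, Velegkas, and Zilles \cite{MPVZ26} characterized stable generation, a notion from \cite{KMV25}, and introduced certifiable generation. Their certificates are issued at a finite time and concern only targets in the collection. They exist exactly under EUC, which is strictly stronger than reliability (Proposition~\ref{prop:examples}).

\smallskip\noindent\textbf{Reliability and Teams in Inductive Inference.}
We take the word ``reliable'' from Blum and Blum \cite{BB75} and Minicozzi \cite{Min76}. They studied identifiers that converge only when they are right, a class closed under unions. For generation we also prove a converse: closure under unions forces reliability. Success ratios at which a team of identifiers can be merged were studied by Pitt and Smith \cite{PS88} and by Jain and Sharma \cite{JS95}, and the idea of discarding members that keep changing their minds comes from that literature. Those ratios are worst-case values for a learning criterion, whereas we find the threshold of each individual collection. The condition in Theorem~\ref{thm:general} is a variant of the $Q^2$ condition of Hirt and Maurer \cite{HM00}.

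\section{Preliminaries}

\paragraph{Notation.}
Let $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. A \emph{domain} $X$ is a countably infinite set of strings, ordered like $\N$. A \emph{language} is an infinite subset of $X$, and a \emph{collection} is a set of languages. A collection is \emph{Borel} if it is a Borel subset of $\{0,1\}^X$. Countable collections are Borel, as are the counterexamples of \cite{HKMV25}. All algorithms are deterministic and need not be computable.

\paragraph{Enumerations and Streams.}
An \emph{enumeration} of $K$ lists each element of $K$ exactly once. A \emph{stream} of a set $A\subseteq X$ is a sequence of finite sets $S_1\subseteq S_2\subseteq\cdots$ with union $A$. Here $A$ may be finite. A \emph{history} is a nonempty finite initial segment of a stream. An enumeration gives the stream in which $S_t$ consists of the first $t$ strings.

\begin{definition}[Generation in the Limit \cite{KM24}]
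A \emph{generator} outputs a string $w_t$ after reading $S_1,\dots,S_t$. It \emph{succeeds} on a stream of $A$ if $w_t\in A\setminus S_t$ for all large $t$. A collection is \emph{generatable} if some generator succeeds on every enumeration of each of its languages. We write $\chi(\cL)$ for the least number of generatable collections with union $\cL$, and $\chi(\cL)=\infty$ if no finite number suffices.
\end{definition}

For $m=1$ the next lemma is due to \cite{LHJG26}. Appendix~\ref{app:normal} adapts their proof to all $m$.

\begin{lemma}[Normal Form]\label{lem:normal}
Suppose that on every enumeration of every $K\in\cL$, at least one of the generators $G_1,\dots,G_m$ succeeds. Then there are maps $g_1,\dots,g_m$ from finite subsets of $X$ to infinite subsets of $X$ such that every $K\in\cL$ has an index $\ell$ and a finite set $T\subseteq K$ with
\[
g_\ell(S)\subseteq K\qquad\text{for all finite $S$ with } T\subseteq S\subseteq K .
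\]
In particular, $\chi(\cL)\le m$.
\end{lemma}

When $m=1$ we call $g=g_1$ a \emph{core map} for $\cL$, and $T$ a \emph{witness} for $K$. The generator that outputs $\min(g(S_t)\setminus S_t)$ succeeds on every stream of every $K\in\cL$. So enumerations and streams define the same generatable collections.

\paragraph{Ensembles.}
A \emph{fault structure} on $[k]$ is a family $\cF$ of subsets of $[k]$ that is closed under taking subsets, contains $\emptyset$, and does not contain $[k]$.

\begin{definition}[Ensemble]
Let $\cL_1,\dots,\cL_k$ be collections over disjoint domains $X_1,\dots,X_k$. For $A\subseteq\bigcup_i X_i$, put $A_i=A\cap X_i$ and $\Fault(A)=\{i: A_i\notin\cL_i\}$. The \emph{ensemble} with fault structure $\cF$ is the collection
\[
\cE_\cF(\cL_1,\dots,\cL_k)=\{A:\Fault(A)\in\cF\}.
\]
We denote it by $\cL^{k,f}$ when the $\cL_i$ are copies of $\cL$ and $\cF$ consists of the sets of size at most $f$. We also write $\cL_1\bowtie\cL_2=\{A: A_1\in\cL_1\text{ or }A_2\in\cL_2\}$.
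\end{definition}

For example, let $\Cof$ be the collection of cofinite sets. The non-generatable unions in Theorems 3.1 and 3.2 of \cite{HKMV25} are both contained in $\Cof^{2,1}=\Cof\bowtie\Cof$.

\begin{remark}[A Shared Domain]\label{rem:shared}
If $\cL_1,\dots,\cL_k$ have the same domain, we can feed one stream to $k$ disjoint copies of that domain. Every positive result below for $\cE_\cF$ therefore also holds for $\{K:\{i:K\notin\cL_i\}\in\cF\}$. This includes the ordinary union, and the \emph{majority}, which consists of the languages that lie in more than half of the $\cL_i$.
\end{remark}

\paragraph{Generators That Monitor Themselves.}
The next two definitions constrain a generator on all inputs, including those outside its collection.

\begin{definition}[Reliability]\label{def:reliable}
A \emph{monitored generator} outputs a string in each round, and in each round it may also \emph{confirm}, \emph{retract}, or both. It \emph{accepts} a stream if it confirms infinitely often and retracts finitely often. It is \emph{sound} if it succeeds on every stream that it accepts, of any set $A\subseteq X$. It \emph{accepts $\cL$} if it accepts every stream of every $K\in\cL$.

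A collection is \emph{semi-reliable} if a sound monitored generator accepts it. It is \emph{reliable} if this generator can be chosen never to retract.
\end{definition}

Reliable collections are semi-reliable, semi-reliable collections are generatable, and both properties pass to subcollections.

\begin{definition}[Cascade]
An \emph{$m$-cascade} is a sequence of $m$ monitored generators that never retract. It \emph{accepts} a stream if some member confirms infinitely often, and the first such member is the \emph{leader}. It is \emph{sound} if the leader succeeds on every accepted stream. Let $\depth(\cL)$ be the least $m$ for which a sound $m$-cascade accepts every stream of every $K\in\cL$, or $\infty$ if there is no such $m$.
\end{definition}

Thus a nonempty collection is reliable exactly when it has depth $1$.

\section{Our Results and Technical Overview}

\subsection{A Trichotomy for Boosting}

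\begin{theorem}\label{thm:tri}
Let $\cL$ be a nonempty generatable Borel collection, and let $1\le f<k$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item If $\cL$ is reliable, then $\cL^{k,f}$ is generatable.
\item If $\cL$ is semi-reliable but not reliable, then $\cL^{k,f}$ is generatable if and only if $k>2f$.
\item If $\cL$ is not semi-reliable, then $\cL^{k,f}$ is not generatable.
\end{enumerate}
Parts \textup{(I)} and \textup{(II)} hold without the Borel assumption.
\end{theorem}

The theorem has two consequences that make no mention of monitoring. If $\cL$ tolerates one fault among a million parts, then it tolerates any minority of faults. If it tolerates faults in half of the parts for one value of $k$, then it tolerates faults in all parts but one for every $k$.

The trichotomy is the symmetric case of the following classification.

\begin{theorem}\label{thm:general}
Let $\cL_1,\dots,\cL_k$ be nonempty generatable Borel collections over disjoint domains, and let $\cF$ be a fault structure. Let $R$ be the set of $i$ for which $\cL_i$ is reliable, and let $Q$ be the set of $i$ for which $\cL_i$ is semi-reliable but not reliable. Then $\cE_\cF(\cL_1,\dots,\cL_k)$ is generatable if and only if at least one of the following holds.
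\begin{enumerate}[label=\textup{(\roman*)}]
\item Some part is never faulty, that is, $\{i\}\notin\cF$ for some $i$.
\item There are no $F_1,F_2\in\cF$ with $R\subseteq F_1$ and $Q\subseteq F_1\cup F_2$.
\end{enumerate}
\end{theorem}

So the three types are the only information about the individual collections that affects the answer.

\subsection{The Largest Union-Closed Notion of Generation}

A \emph{rule} is a pair $(T,\cU)$, where $T$ is a finite set of strings and $\cU$ is a family of finite sets of strings. A set $A$ \emph{satisfies} the rule if $T\subseteq A$ implies that $U\subseteq A$ for some $U\in\cU$. A collection is \emph{rule-defined} if it consists of all languages that satisfy a given countable set of rules. (Such rules describe the $\mathbf\Pi^0_2$ sets of the Scott topology \cite{dB13}.)

\begin{theorem}\label{thm:rel}
For every nonempty collection $\cL$, the following are equivalent.
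\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cL$ is reliable.
\item $\cL^{2,1}$ is generatable.
\item $\cL\bowtie\cH$ is generatable for some nonempty collection $\cH$.
\item $\cL$ is contained in a generatable rule-defined collection.
\end{enumerate}
\end{theorem}

A \emph{window} is a family of the form $\{A\subseteq X: T\subseteq A\text{ and every finite subset of $A$ is in }\cD\}$, where $T$ is finite and $\cD$ is a family of finite sets.

\begin{theorem}\label{thm:semi}
A collection $\cL$ is semi-reliable if and only if it is covered by countably many windows $\cW_j$ such that each $\cL\cap\cW_j$ is reliable. A countable collection $\cL$ is semi-reliable if and only if every $K\in\cL$ has a finite subset $T$ for which $\{L\in\cL:T\subseteq L\subseteq K\}$ is reliable.
\end{theorem}

The second condition relaxes Angluin's tell-tale condition for identification \cite{Ang80}, which requires this last collection to be $\{K\}$.

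Call a class of generatable collections \emph{local} if it is closed under bijective renaming of the domain and under \emph{padding}. Padding replaces a collection $\cL$ over $X$ by $\{K\cup B:K\in\cL,\ B\subseteq Y\}$, where $Y$ is countable and disjoint from $X$. It expresses that a guarantee on one domain should survive the presence of unrelated data. Generatability, EUC, and generation without samples all define local classes.

\begin{corollary}\label{cor:largest}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item The reliable collections form the largest local class that is closed under finite unions.
\item The semi-reliable collections form a local class that is closed under majorities. Suppose that a local class is closed, for some $k\ge2$, under taking the languages that lie in at least $k-1$ of $k$ given collections. Then all of its Borel members are semi-reliable.
\end{enumerate}
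\end{corollary}

Without locality there is no largest union-closed class. The countable collections are closed under unions, and so are the reliable ones. But uniformly generatable collections are reliable, so by \cite[Theorem 3.2]{HKMV25} no union-closed class of generatable collections contains both.

\subsection{The Number of Generators, and Examples}

If $\cL$ is generatable, then $\cL^{k,k-1}$ is a union of $k$ generatable collections. The next theorem says how far this number can be reduced.

\begin{theorem}\label{thm:depth}
Let $\cL$ be a nonempty Borel collection. Then $\chi(\cL^{k,k-1})\le\depth(\cL)$ for every $k$. If $1\le m<\depth(\cL)$ and $k\ge 3\cdot m!$, then $\chi(\cL^{k,k-1})>m$. Hence
\[
\lim_{k\to\infty}\chi(\cL^{k,k-1})=\depth(\cL).
\]
Every value in $\N\cup\{\infty\}$ is the depth of a countable collection.
\end{theorem}

To place familiar collections in the trichotomy, we recall two notions. A collection has \emph{EUC} if each of its languages has a finite subset $T$ such that the languages of the collection containing $T$ have infinite intersection. Uniformly generatable collections have EUC \cite{LRT25}. A collection is \emph{stably generatable} if some algorithm outputs infinite sets that, on every enumeration of each of its languages $K$, are eventually equal to one fixed subset of $K$ \cite{KMV25,MPVZ26}. Collections that are identifiable in the limit are stably generatable.

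\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Every EUC collection is reliable. Some countable reliable collection is not a finite union of EUC collections.
\item Every stably generatable collection is semi-reliable.
\item For $u\in\{0,1\}^*$, let $P_u$ be the regular language of all prefixes of $u000\cdots$. The collection $\{P_u:u\in\{0,1\}^*\}$ is semi-reliable but not reliable.
\item $\Cof$ is not semi-reliable and has infinite depth. The same holds for the collection of all infinite regular languages.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}.

\subsection{Technical Overview}

\paragraph{Warm-Up: Following the Most Confident Member.}
Suppose that all members are reliable. A member that fails has a bounded number of confirmations, while the member for a non-faulty part has an unbounded number. So it is eventually safe to copy the member with the most confirmations.

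\paragraph{Why a Majority Suffices.}
A semi-reliable member can fail in two ways: it may stop confirming, or it may retract forever. We first discard the $f$ members with the most retractions, and then follow the most confident of the rest. If $k>2f$, more than $f$ members remain, so one of their parts is not faulty.

\paragraph{Why There Is No Third Threshold.}
One might expect more elaborate monitors to yield thresholds such as $k>3f$. Suppose, however, that $\cL$ is not semi-reliable, and run a winning adversary on each part. Whenever the generator draws from part $i$, send a confirmation to adversary $i$ and a retraction to every adversary $j>i$. Let $i$ be the first part that is used infinitely often. The earlier adversaries receive finitely many confirmations and the later ones receive infinitely many retractions, so all of them produce languages in $\cL$. Adversary $i$ sees an accepted play, and so it forces infinitely many mistakes. This uses one fault, whatever the value of $k$.

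\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

Write $\cE=\cE_\cF(\cL_1,\dots,\cL_k)$. If (i) holds, run a generator for $\cL_i$ on part $i$. If (ii) holds, apply the next lemma, which has no Borel assumption.

\begin{lemma}[The Combiner]\label{lem:combiner}
Let $R,Q\subseteq[k]$ be disjoint, with $\cL_i$ reliable for $i\in R$ and semi-reliable for $i\in Q$. Suppose that there are no $F_1,F_2\in\cF$ with $R\subseteq F_1$ and $Q\subseteq F_1\cup F_2$. Then $\cE$ is semi-reliable. If $Q=\emptyset$, then $\cE$ is reliable.
\end{lemma}

\begin{proof}
For $i\in R\cup Q$, choose a sound monitored generator $M_i$ that accepts $\cL_i$ and that never retracts if $i\in R$. Run it on the stream $(S_t\cap X_i)_t$.

In round $t$, sort $Q$ by decreasing number of retractions so far, breaking ties by index. Let $D_t$ be the longest initial segment of this list that belongs to $\cF$, and let $V_t=(R\cup Q)\setminus D_t$. Then $V_t\notin\cF$, since otherwise $F_1=V_t$ and $F_2=D_t$ would contradict the hypothesis. In particular $V_t\ne\emptyset$. The combiner does the following.
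\begin{itemize}[itemsep=0pt]
\item It outputs the string of a member of $V_t$ with the most confirmations so far.
\item It confirms if a member of $V_t$ confirms in this round.
\item It retracts if a member of $V_t$ retracts in this round, or if $t>1$ and $V_t\ne V_{t-1}$.
\end{itemize}
If $Q=\emptyset$, it never retracts.

\emph{The combiner is sound.} On an accepted stream, $V_t$ is eventually a fixed set $V$, and the members of $V$ retract finitely often. The set $V'$ of members of $V$ that confirm infinitely often is nonempty. These members accept their streams, so they succeed. The other members of $V$ have bounded confirmation counts. Hence the combiner eventually copies only members of the finite set $V'$, and it succeeds.

\emph{The combiner accepts $\cE$.} Take a stream of some $A\in\cE$, and let $B\subseteq Q$ be the set of members that retract infinitely often. Then $B\subseteq\Fault(A)$, so $B\in\cF$. From some round on, $B$ is an initial segment of the sorted list and the order of $Q\setminus B$ does not change. From then on $D_t$ is a fixed set containing $B$, and $V_t$ is a fixed set $V$ disjoint from $B$. So the combiner retracts finitely often. Since $V\notin\cF$ and $\Fault(A)\in\cF$, some $i\in V$ has $A_i\in\cL_i$. This member confirms infinitely often, and so does the combiner.
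\end{proof}

For the converse we use Martin's theorem \cite{Mar75}: in an infinite two-player game of perfect information with countably many possible moves and a Borel winning condition, one of the players has a winning strategy.

Fix one of three kinds of device: monitored generators, monitored generators that never retract, or $m$-cascades for a given $m$. In each round of the corresponding game, the adversary adds finitely many strings, possibly none, to the sample. The other player then gives a \emph{reply}, consisting of the strings and signals that such a device outputs in one round. A play yields a stream of some set $A$. We apply the words \emph{accepted}, \emph{leader}, and \emph{succeed} to the replies as we do to devices.

\begin{lemma}[Adversaries]\label{lem:adv}
Let $\cL$ be Borel, and suppose that no sound device of the given kind accepts $\cL$. Then the adversary has a strategy with the following properties against every infinite sequence of replies.
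\begin{enumerate}[label=\textup{(A\arabic*)},itemsep=0pt]
\item If the play is not accepted, then $A\in\cL$.
\item If the play is accepted, then the strings in the replies (for a cascade, those of the leader) do not succeed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the adversary win a play if it satisfies (A1) and (A2). The map from plays to sets $A$ is Borel, because ``$x\in A$'' is an open condition for each $x$. Acceptance, the identity of the leader, and success are expressed by countable quantification over rounds and strings. So the winning condition is Borel, and Martin's theorem applies. Suppose that the other player had a winning strategy. Then in every play following it, acceptance would imply success, and $A\in\cL$ would imply acceptance. That strategy would be a sound device accepting $\cL$. Hence the adversary has a winning strategy.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:general}]
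Suppose that (i) and (ii) both fail, and assume for a contradiction that $\cE$ has a core map $g$. Choose $F_1,F_2\in\cF$ with $R\subseteq F_1$ and $Q\subseteq F_1\cup F_2$. Partition $[k]$ into
\[
P=F_1\cap(R\cup Q),\qquad Q'=Q\setminus F_1,\qquad U=[k]\setminus(R\cup Q).
\]
The sets $P$ and $Q'$ belong to $\cF$, and so does every singleton.

For $i\in Q'$, the collection $\cL_i$ is not reliable, so Lemma~\ref{lem:adv} gives a strategy in the game without retractions. For $i\in U$, it is not semi-reliable, so the lemma gives a strategy in the game with retractions. In both cases we call this \emph{game $i$}. For $i\in P$, fix a language $K_i\in\cL_i$.

\medskip\noindent\underline{The construction.}
In round $t$ we define a sample $S_t=\bigcup_i S_{i,t}$ and an index $i_t$.
\begin{enumerate}[itemsep=0pt]
\item For $i\notin P$, let $S_{i,t}$ be the sample in game $i$ after the $t$-th move of the strategy.
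\item For $i\in P$, let $S_{i,t}$ consist of the first $n_t$ elements of $K_i$, where $n_t=|\{s<t:i_s\notin P\}|$.
\item Let $i_t$ be the least $i$ for which $g(S_t)\cap X_i$ is infinite, and put $C_t=g(S_t)\cap X_{i_t}$.
\item Reply in each game $i$ as follows. The string is $\min(C_s\setminus S_{i,t})$, where $s\le t$ is the latest round with $i_s=i$; it is arbitrary if there is no such round. Confirm exactly when $i_t=i$. Retract exactly when $i\in U$ and either $i_t\in Q'$, or $i_t\in U$ and $i_t<i$.
\end{enumerate}
Let $A=\bigcup_t S_t$, and let $I\neq\emptyset$ be the set of indices that occur infinitely often as $i_t$. Because $g$ is a core map,
\begin{equation}\label{eq:core}
A\in\cE\quad\Longrightarrow\quad C_t\subseteq A_{i_t}\text{ for all large }t .
\end{equation}
In particular, if $A\in\cE$ and $j\in I\setminus P$, then the strings played in game $j$ succeed.

\medskip\noindent\underline{Case 1: $I$ meets $Q'$.}
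Every game in $U$ has infinitely many retractions, so $A_i\in\cL_i$ for $i\in U$ by (A1). Also $n_t\to\infty$, so $A_i=K_i$ for $i\in P$. Hence $\Fault(A)\subseteq Q'$ and $A\in\cE$. For $j\in I\cap Q'$, game $j$ is accepted and its strings succeed. This contradicts (A2).

\medskip\noindent\underline{Case 2: $I$ misses $Q'$ and meets $U$.}
Let $j=\min(I\cap U)$. The games in $Q'$, and the games $i\in U$ with $i<j$, have finitely many confirmations. The games $i\in U$ with $i>j$ have infinitely many retractions. By (A1), none of these parts is faulty. Again $A_i=K_i$ for $i\in P$. Hence $\Fault(A)\subseteq\{j\}$ and $A\in\cE$. Game $j$ has infinitely many confirmations and finitely many retractions, and its strings succeed. This contradicts (A2).

\medskip\noindent\underline{Case 3: $I\subseteq P$.}
Every game has finitely many confirmations. By (A1), $\Fault(A)\subseteq P$, so $A\in\cE$. But $n_t$ is bounded, so $A_i$ is finite for all $i\in P$. Since each $C_t$ is infinite, this contradicts \eqref{eq:core}.
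\end{proof}

\subsection{Proof of Theorem~\ref{thm:rel}}

\begin{proof}
Lemma~\ref{lem:combiner} with $R=\{1,2\}$ gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

\smallskip
(c)$\Rightarrow$(d). Let $X$ be the domain of $\cL$, and let $g$ be a core map for $\cL\bowtie\cH$. Fix $H\in\cH$, and let $H_n$ consist of its first $n$ elements. For each finite $T\subseteq X$ and each $n$, put
\[
\cU_{T,n}=\{U\subseteq X\text{ finite}: T\subseteq U\text{ and } g(U\cup H_n)\cap X\text{ is infinite}\}.
\]
Let $\cP$ be the collection of languages over $X$ that satisfy all the rules $(T,\cU_{T,n})$.

We first show that $\cL\subseteq\cP$. Let $K\in\cL$, let $T\subseteq K$ be finite, and fix $n$. The set $K\cup H_n$ belongs to $\cL\bowtie\cH$. Choose a finite $U$ with $T\subseteq U\subseteq K$ such that $U\cup H_n$ contains a witness for it. Then the infinite set $g(U\cup H_n)$ lies in $K\cup H_n$. Since $H_n$ is finite, $U\in\cU_{T,n}$.

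Next we generate from $\cP$ in stages. Let $T_n$ be the sample in the first round of stage $n$. Wait until the sample contains some $U_n\in\cU_{T_n,n}$, set $C_n=g(U_n\cup H_n)\cap X$, and begin stage $n+1$ in the next round. In every round, output the least unseen element of the most recent $C_n$, or any string if there is none yet.

On a stream of $A\in\cP$, every stage ends because $A$ satisfies the rules. The set $A\cup H$ belongs to $\cL\bowtie\cH$, and its subset $U_n\cup H_n\supseteq T_n\cup H_n$ contains a witness for it when $n$ is large. So $C_n\subseteq A$ for all large $n$, and the generator succeeds.

\smallskip
(d)$\Rightarrow$(a). Let $\cP\supseteq\cL$ be generatable and rule-defined. Add the rules $(\emptyset,\{U:|U|=n\})$ for all $n$, and list all the rules in one sequence. Now an arbitrary set $A\subseteq X$ satisfies them all if and only if $A\in\cP$.

Run a generator that succeeds on all streams of languages in $\cP$. Keep a counter $n$, initially $1$. In any round in which $S_t$ satisfies the first $n$ rules, confirm and increase $n$ by one. For a fixed rule and all large $t$, the set $S_t$ satisfies the rule if and only if $A$ does. So there are infinitely many confirmations exactly when $A\in\cP$. This monitored generator is sound and accepts $\cL$.
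\end{proof}

\subsection{Proofs of Theorem~\ref{thm:tri} and Corollary~\ref{cor:largest}}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Part (I) is Lemma~\ref{lem:combiner} with $R=[k]$. The same lemma with $Q=[k]$ gives the positive half of (II), since two sets of size at most $f$ cannot cover $[k]$ when $k>2f$.

Now suppose that $k\le2f$ and $\cL^{k,f}$ is generatable. Given a stream of a language in $\cL^{2,1}$, copy its first part into $f$ parts and its second part into the other $k-f\le f$ parts. The result is a stream of a language in $\cL^{k,f}$, and a valid unseen string in a copy gives one in the original. So $\cL^{2,1}$ is generatable, and $\cL$ is reliable by Theorem~\ref{thm:rel}. This proves the negative half of (II). We have not yet used the Borel assumption.

Part (III) is Theorem~\ref{thm:general} with $R=Q=\emptyset$. Condition (i) fails because $f\ge1$, and (ii) fails with $F_1=F_2=\emptyset$.
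\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largest}]
A monitored generator can ignore strings outside its own domain, so both classes are local. Their closure properties follow from Lemma~\ref{lem:combiner} and Remark~\ref{rem:shared}.

Let $\cL$ belong to a local class. We may assume that $\cL\ne\emptyset$, as the empty collection is reliable. Over $k$ disjoint copies of the domain, each collection $\{A:A_i\in\cL\}$ arises from $\cL$ by renaming and padding, so it is in the class. The languages that lie in at least $k-1$ of these collections form $\cL^{k,1}$. If the class is closed under unions, then $\cL^{2,1}$ is generatable, and $\cL$ is reliable by Theorem~\ref{thm:rel}. Under the hypothesis of (2), $\cL^{k,1}$ is generatable, so a Borel $\cL$ is semi-reliable by Theorem~\ref{thm:tri}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:semi}}

\begin{proof}
Suppose that windows $\cW_1,\cW_2,\dots$ cover $\cL$. Let $M_j$ be sound, never retract, and accept $\cL\cap\cW_j$. In round $t$, let $j_t$ be the least $j$ with $S_t\in\cW_j$, or $1$ if there is none. Copy the string and the confirmation of $M_{j_t}$ on $S_1,\dots,S_t$, and retract whenever $j_t$ changes.

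On an accepted stream, $j_t$ is eventually a constant $j$. Then $M_j$ accepts the stream, so the strings succeed. Now take a stream of $K\in\cL$. For each fixed $j$ and all large $t$, we have $S_t\in\cW_j$ if and only if $K\in\cW_j$. So $j_t$ converges to the least $j$ with $K\in\cW_j$, and the stream is accepted. Thus $\cL$ is semi-reliable.

Conversely, let $M$ be sound and accept $\cL$. We use the locking argument of \cite{BB75}. For a history $\sigma$ with last set $T_\sigma$, let $\cW_\sigma$ consist of the sets $A\supseteq T_\sigma$ such that $M$ does not retract after $\sigma$ on any continuation inside $A$. A retraction is caused by a finite continuation, so $\cW_\sigma$ is a window. There are countably many histories.

Every $K\in\cL$ lies in some $\cW_\sigma$. Otherwise every history inside $K$ could be extended inside $K$ to cause a new retraction. Alternating such extensions with adding the next element of $K$ would give a stream of $K$ that $M$ does not accept.

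To see that $\cL\cap\cW_\sigma$ is reliable, wait until the sample contains $T_\sigma$. Then run $M$ on $\sigma$ followed by the rest of the stream, which is again a stream of the same set. Copy the strings and confirmations of $M$, but stop confirming forever if $M$ retracts after $\sigma$. Infinitely many confirmations imply that $M$ accepts, so this generator is sound. It accepts $\cL\cap\cW_\sigma$ by the definition of $\cW_\sigma$.

The statement for countable $\cL$ follows from two observations. For finite $T$, the interval $\{A:T\subseteq A\subseteq K\}$ is a window. And if $K\in\cW_\sigma$, then $\{A:T_\sigma\subseteq A\subseteq K\}\subseteq\cW_\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

\begin{proof}
\underline{Upper bound.}
Run a sound $m$-cascade for $\cL$ on every part. For $\ell\in[m]$, let $G_\ell$ copy the $\ell$-th member of the cascade in which that member has confirmed most often. On a stream of a language in $\cL^{k,k-1}$, some cascade accepts. Let $\ell$ be least such that the $\ell$-th member of some cascade confirms infinitely often. In every cascade where this happens, that member is the leader, so it succeeds. Eventually $G_\ell$ copies only from these cascades, so $G_\ell$ succeeds. By Lemma~\ref{lem:normal}, $\chi(\cL^{k,k-1})\le m$.

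\medskip\noindent\underline{Lower bound: the setup.}
Let $m<\depth(\cL)$ and $k\ge3\cdot m!$. Assume that $\chi(\cL^{k,k-1})\le m$, and take $g_1,\dots,g_m$ from Lemma~\ref{lem:normal}. We construct a stream $(S_t)$ of a set $A\in\cL^{k,k-1}$ on which every $\ell\in[m]$ \emph{fails}, meaning that $g_\ell(S_t)\not\subseteq A$ for infinitely many $t$. This contradicts the lemma.

Let $\Pi$ be the tree of all sequences over $[m]$ without repetitions, including the empty one. Write $\rho\sqsupseteq\pi$ if $\pi$ is a prefix of $\rho$, possibly equal to it. Since $|\Pi|=\sum_{j=0}^m m!/j!<3\cdot m!$, we can give each node $\rho$ its own part $X_\rho$. The remaining parts stay empty.

At each node we start a copy of the $m$-cascade game, using the strategy of Lemma~\ref{lem:adv}, and let the strategy make its first move. Each node $\rho$ that is not a leaf also has a \emph{pointer}, whose value is an element of $[m]$ not occurring in $\rho$. Following the pointers from the root to a leaf gives the \emph{current branch}.

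\medskip\noindent\underline{Round $t$.}
Let $S_t$ be the union of the current samples of all the games. We say that $\ell$ \emph{serves} $\rho$ if $\rho$ is the first node, in a fixed order, for which $g_\ell(S_t)\cap X_\rho$ is infinite. We call this infinite set its \emph{offer} to $\rho$.

A node $\rho$ \emph{ticks} if it is on the current branch and either it is a leaf, or its pointer is $\ell$ and $\ell$ serves some node $\rho'\sqsupseteq\rho\ell$. At every node $\rho=(\rho_1,\dots,\rho_r)$ that ticks, we move the pointer, if there is one, to its next value in cyclic order. We also give one reply in game $\rho$, as follows.
\begin{itemize}[itemsep=0pt]
\item For $j\le r$, member $j$ confirms if $\rho_j$ has served $\rho$ since the previous reply in this game (or since the start), counting the present round. Its string is the least unseen element of the latest offer of $\rho_j$ to $\rho$, or is arbitrary if there has been no offer.
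\item For $j>r$, member $j$ outputs an arbitrary string and does not confirm.
\end{itemize}
The strategy then makes its next move in game $\rho$. The games at the other nodes are paused.

\medskip\noindent\underline{The limit.}
Let $A=\bigcup_t S_t$. If a node $\rho$ ticks finitely often, then $A_\rho$ is finite. Some leaf ticks in every round, so there is a shortest node $\pi$ that ticks infinitely often. The pointers at its proper prefixes are eventually constant. They must lead to $\pi$, because $\pi$ is on the current branch infinitely often. So the current branch eventually always passes through $\pi$. It follows that every node $\rho\not\sqsupseteq\pi$ ticks finitely often. We claim that
\begin{equation}\label{eq:avoid}
\text{each $\ell$ occurring in $\pi$ serves nodes $\rho\sqsupseteq\pi$ only finitely often.}
\end{equation}
Indeed, let $\pi'\ell$ be a prefix of $\pi$. Eventually $\pi'$ is always on the current branch, has pointer $\ell$, and does not tick. From then on $\ell$ serves no node extending $\pi'\ell$.

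Game $\pi$ has infinitely many rounds, and by \eqref{eq:avoid} it has finitely many confirmations. By (A1), $A_\pi\in\cL$. Hence $A\in\cL^{k,k-1}$.

If $\ell$ occurs in $\pi$, then by \eqref{eq:avoid} its offers are eventually all made to nodes $\rho$ with $A_\rho$ finite. Offers are infinite, so $\ell$ fails.

Finally, suppose that $\ell$ does not occur in $\pi$. Then $\pi$ ticks infinitely often with pointer $\ell$, so $\ell$ serves some fixed node $\rho\sqsupseteq\pi\ell$ infinitely often. If $\rho$ ticks finitely often, then $A_\rho$ is finite and $\ell$ fails. Otherwise game $\rho$ has infinitely many rounds. By \eqref{eq:avoid}, its first $|\pi|$ members confirm finitely often. Member $|\pi|+1$ confirms infinitely often, so it is the leader, and by (A2) its strings do not succeed. These strings are unseen elements of later and later offers of $\ell$. So infinitely many of the offers are not contained in $A$, and $\ell$ fails.

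\medskip
This proves the lower bound. Countable collections of every finite depth are constructed in Appendix~\ref{app:depth}, and $\Cof$ has infinite depth by Proposition~\ref{prop:examples}.
\end{proof}

\section{Concluding Remarks}

The failure of union-closedness found in \cite{HKMV25} is one of exactly three behaviors, and the cofinite sets used there have the worst of them. Whenever an ensemble of generatable Borel collections can be combined at all, one of two simple methods does it. Either trust a part that is never faulty, or discard the members that retract most and follow the most confident of the rest.

Our lower bounds concern independent parts. A particular union over a shared domain can be easier, as it is when both collections are countable. We leave three questions open. Can a non-Borel collection have a threshold other than those in Theorem~\ref{thm:tri}? Is there a similar classification for randomized generators against an oblivious adversary? And can the bound $3\cdot m!$ in Theorem~\ref{thm:depth} be made polynomial in $m$?

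\appendix
\section{Further Results}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

We follow the normalization of \cite[Section 3]{LHJG26}, cycling through the $m$ generators.

\begin{proof}
Identify $X$ with $\N$. A \emph{word} $\tau$ is a finite sequence without repetitions, and $\con(\tau)$ is the set of its entries. List all words in one sequence. We may assume that $G_\ell(\tau)\notin\con(\tau)$ always, because changing an output that has already been seen cannot destroy success. Let $\ell(j)\in[m]$ be congruent to $j$ modulo $m$.

The \emph{chain} of a set $A$ begins with the empty word $\sigma_0$. For $j\ge1$, let $\sigma_j$ be the first word $\tau$ that properly extends $\sigma_{j-1}$ and satisfies
\[
A\cap[j]\subseteq\con(\tau)\subseteq A\qquad\text{and}\qquad G_{\ell(j)}(\tau)\notin A .
\]
The chain stops if there is no such word. The chain of a finite set $S$ is finite. Let $\tau(S)$ be its last word followed by the remaining elements of $S$ in increasing order, and put $h_\ell(S)=G_\ell(\tau(S))\notin S$.

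Fix $K\in\cL$. Its chain is also finite, since an infinite chain would give an enumeration of $K$ on which every $G_\ell$ errs infinitely often. Suppose that it ends at $\sigma_n$, and let $\ell=\ell(n+1)$. Choose a finite $T\subseteq K$ that properly contains $\con(\sigma_n)$, contains $K\cap[n+1]$, and contains every element of $K$ of the form $G_{\ell(j)}(\tau)$ with $1\le j\le n$ and $\tau$ listed before $\sigma_j$.

Let $S$ be finite with $T\subseteq S\subseteq K$. We show by induction that the chain of $S$ begins with $\sigma_0,\dots,\sigma_n$. At step $j\le n$ we have $S\cap[j]=K\cap[j]$, and $\sigma_j$ qualifies for $S$. Suppose that an earlier word $\tau$ qualifies for $S$. Then $G_{\ell(j)}(\tau)\notin T$, so $G_{\ell(j)}(\tau)\notin K$. Thus $\tau$ qualifies for $K$, contrary to the choice of $\sigma_j$.

So $\tau(S)$ properly extends $\sigma_n$, and $K\cap[n+1]\subseteq\con(\tau(S))\subseteq K$. Since the chain of $K$ stops at $\sigma_n$, we get $h_\ell(S)\in K$.

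For each $\ell'\in[m]$ and finite $S$, let $g_{\ell'}(S)$ be the union of the sets $S^0=S$ and $S^{r+1}=S^r\cup\{h_{\ell'}(S^r)\}$. This set is infinite. By induction on $r$, we have $g_\ell(S)\subseteq K$ whenever $T\subseteq S\subseteq K$. The languages with a given index $\ell$ form a generatable collection, so $\chi(\cL)\le m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
To \emph{track} an infinite set $C$ is to output $\min(C\setminus S_t)$ and to confirm whenever this string changes. On a stream of $A$, tracking confirms infinitely often exactly when $C\subseteq A$, and in that case it succeeds.

\smallskip
(1) For an EUC collection, wait until some language of the collection contains the sample and all such languages have an infinite intersection $C$. Then track this fixed $C$ forever. This generator is sound and accepts the collection.

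For the second claim, take the domain $\N\cup\{a_1,a_2,\dots\}$ and the languages $\{a_n\}\cup(\N\setminus F)$ with $|F|\le n$. This collection is countable, hence generatable \cite{KM24}. It is defined by rules which say that some $a_n$ is present, that no two are, and that if $a_n$ is present then so is one of any $n+1$ given integers. So it is reliable by Theorem~\ref{thm:rel}.

Suppose that it is a union of $n$ EUC collections. Let $K_0=\{a_n\}\cup\N$ and $T_{-1}=\{a_n\}$. For $j=0,\dots,n$, choose one of these collections, $\cH_j$, that contains $K_j$. By EUC there are a finite $T_j$ with $T_{j-1}\subseteq T_j\subseteq K_j$, and a string $x_j\notin T_j$ that lies in every member of $\cH_j$ containing $T_j$. Put $K_{j+1}=K_j\setminus\{x_j\}$. For $j<j'\le n$, the language $K_{j'}$ contains $T_j$ and omits $x_j$, so $\cH_{j'}\ne\cH_j$. This gives $n+1$ distinct collections, a contradiction.

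\smallskip
(2) Feed the strings of the stream, without repetitions, to a stable generator. Track its current set, and retract whenever that set changes. On an accepted stream the set is eventually constant and contained in the target, so this generator is sound. By stability, it accepts the collection.

\smallskip
(3) The collection is identified by guessing $P_v$, where $v$ is the longest string seen. So it is semi-reliable by (2). Suppose that a sound $M$ accepts it without retracting. Start with $u$ empty, and present the prefixes of $u000\cdots$ in order of length. Continuing forever would give a stream of $P_u$. So there is a round in which the longest presented string $v$ extends $u$, and $M$ both confirms and outputs $v0^j$ for some $j\ge1$. Replace $u$ by $v1$ and continue in the same way. The resulting stream is accepted, but none of the outputs $v0^j$ ever appears in it. This contradicts soundness.

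\smallskip
(4) Fix a finite $T$, and suppose that a sound cascade accepts all cofinite supersets of $T$. Start with sample $T$ and $F=\emptyset$. In each stage, add unseen elements of $X\setminus F$ in increasing order, one per round, until some member confirms. Then add to $F$ all unseen strings output in that round. Every stage ends, since otherwise we would be presenting a cofinite superset of $T$. The resulting stream is accepted, and every member errs at the end of every stage. This contradicts soundness.

So $\Cof$ has infinite depth. Applying the case of one member to Theorem~\ref{thm:semi}, with $K=X$, shows that $\Cof$ is not semi-reliable. Cofinite languages are regular, which gives the last claim.
\end{proof}

\subsection{Countable Collections of Every Finite Depth}\label{app:depth}

Fix $m\ge1$. The domain is the set of nonempty sequences over $\N$ of length at most $m$. For a sequence $u$ with $|u|<m$, let $C_u=\{un:n\in\N\}$. Every set $A$ \emph{reaches} the empty sequence. If $A$ reaches $u$, where $|u|<m$, and $n$ is least with $un\notin A$, then $A$ also reaches $un$. Let $\cL_m$ consist of the sets $C_u\cup S$, with $|u|<m$ and $S$ finite, that reach $u$. This collection is countable.

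\begin{proposition}
$\depth(\cL_m)=m$.
\end{proposition}

\begin{proof}
A finite sample reaches exactly one sequence of each length $j\in[m]$, and that sequence is unseen. Let member $j$ of a cascade output it, and confirm whenever it changes. If member $j$ is the leader, then the samples eventually reach a fixed $u$ of length $j-1$, and the first unseen element of $C_u$ changes infinitely often. So $C_u\subseteq A$, and the leader succeeds. If $A\in\cL_m$ reaches $u$ and contains $C_u$, then all large samples reach $u$, and member $|u|+1$ confirms infinitely often. Hence $\depth(\cL_m)\le m$.

Now take any sound cascade that accepts $\cL_m$. A \emph{condition} is a history, with last set $S$, together with a finite set $F$ of banned strings disjoint from $S$. An \emph{extension} is a condition obtained by lengthening the history and enlarging $F$. A condition is \emph{at $u$} if $F\cap C_u=\emptyset$ and every set that contains $S$ and avoids $F$ reaches $u$. It \emph{pins} a member to $u$ if that member outputs an element of $C_u$ in every later round of every continuation avoiding $F$. Pins are preserved by extensions.

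We claim that every condition at $u$ has an extension at $u$ that pins some member to $u$. If not, repeat the following two steps forever. Both keep the condition at $u$.
\begin{itemize}[itemsep=0pt]
\item For each member in turn, continue the history, avoiding $F$, to a new round in which that member outputs a string outside $C_u$. Ban this string if it is unseen.
\item Add unseen elements of $C_u$ in order until some member confirms. This happens because $C_u\cup S\in\cL_m$.
\end{itemize}
The resulting stream is accepted, and every member errs infinitely often on it. This contradicts soundness and proves the claim.

Start at the empty sequence with $S=F=\emptyset$, and apply the claim. Whenever we have pinned a member to $u$ and $|u|<m-1$, choose $n$ so large that $un\notin S$ and $C_{un}\cap F=\emptyset$. Add $u1,\dots,u(n-1)$ to the sample and ban $un$. The new condition is at $un$, and we apply the claim again. In the end, members are pinned to $m$ different sequences $u$. The sets $C_u$ are pairwise disjoint, so these members are distinct. Hence the cascade has at least $m$ members.
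\end{proof}

\end{document}
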